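\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\reg}{\mathrm{Reg}}
\DeclareMathOperator{\spn}{span}

\title{Anytime Feasibility without Convexity:\\ $\sqrt{T}$ Regret at Most Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization with an unknown constraint $g(x)\le\tau$ that must hold in every round and is observed only at the played actions. Existing $\sqrt T$ regret bounds, including that of Polyak feasibility steps, rely on convexity or a related structural assumption. We show that no such assumption is needed at most thresholds $\tau$. The action space, the costs and the constraint may all be non-convex. The constraint belongs to any class of eluder-type dimension $D$, and the player sees one noisy value of it per round. For adversarial costs, our algorithm is feasible in all rounds with high probability at every threshold. Outside a set of thresholds of measure $p$, its regret against the entire feasible component of the starting point is $\Ot(\mathrm{poly}(D)\sqrt T/p)$. For a fixed cost with bandit feedback, the regret averaged over thresholds is $\Ot(D^{3/2}\sqrt T)$, and we prove a matching lower bound. In particular, safe Bayesian optimization with a Gaussian kernel admits $\Ot(\sqrt T)$ cumulative regret at almost every threshold. Some thresholds must be excluded, since they force linear regret.
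\end{abstract}

\section{Introduction}In constrained online optimization, a player picks actions $x_1,\dots,x_T$ and pays costs $f_t(x_t)$ set by an adversary. Performance is measured by the regret
\[
\reg_T(\tau):=\sum_{t=1}^T f_t(x_t)-\min_{u\in\X_\tau}\sum_{t=1}^T f_t(u),
\]
where $\X_\tau$ is the connected component of $\{g\le\tau\}$ that contains a known feasible action $x_0$. In a convex problem, this is the whole feasible set. Safety-critical applications also demand \emph{anytime feasibility}: $g(x_t)\le\tau$ for all $t$, although $g$ can only be learned from the actions that are played.

\citet{ha25} showed that anytime feasibility is compatible with $O(\sqrt T)$ regret when $g$ is convex. They tighten the constraint slightly and follow each gradient step with a Polyak step on $g$. Their analysis rests on an error bound, which says that every feasible point is close to a point that is feasible with a margin. Other $\sqrt T$ results in safe learning obtain such points by scaling toward a safe action or by monotonicity. However, collision constraints, power-flow limits and stability regions of controllers have no such structure in general.

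Without structure, one can explore until everything reachable with margin $\delta$ is known to be safe, and then optimize over that set. Under noise, this takes order $\delta^{-2}$ rounds. Even if the margin costs only $O(\delta)$ per round, the resulting regret is of order $T^{2/3}$. In the worst case no algorithm has sublinear regret, because the best action may lie behind a passage that is barely feasible.

We show that this worst case is confined to a small set of thresholds, and that $\sqrt T$ regret is attainable at all the others. The reason is a counting argument that replaces the error bound. As the threshold rises, the set of reachable actions below a given cost grows, but it can acquire new information about $g$ only $D$ times. So at most thresholds, whatever must be learned about a cheap action near the boundary can be learned from equally cheap actions that have a margin. These actions need not be nearby.

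Table~\ref{tbl} places our results among earlier ones. To our knowledge, they are the first $\sqrt T$ bounds with anytime feasibility under noise that assume nothing about the shape of the feasible set. They do not contain the theorem of \citet{ha25}, whose method is computationally cheap and handles all convex Lipschitz constraints, a class for which $D$ is large. Our contribution is statistical.

\begin{table}[t]
\caption{Guarantees with feasibility in every round. The first row uses exact values and subgradients of $g$, and the others use noisy values. Dimension factors are shown only in the last row.}
\label{tbl}
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Reference & Constraint & Geometry & Costs & Regret\\
\midrule
\citet{ha25} & convex & convex & adversarial & $O(\sqrt T)$\\
\citet{ck22} & linear & convex & adversarial & $\Ot(T^{2/3})$\\
\citet{hca24} & linear & convex & adversarial & $\Ot(\sqrt T)$\\
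\citet{pgb25} & linear & star-convex & fixed & $\Ot(\sqrt T)$\\
\citet{ls24} & kernel & monotone & fixed & $\Ot(\sqrt T)$\\
\citet{sui15} & kernel & arbitrary & fixed & sample complexity only\\
\midrule
Theorem~\ref{thm:adv} & general & arbitrary & adversarial & $\Ot(\sqrt T)$ at most $\tau$\\
Theorems~\ref{thm:sto}, \ref{thm:low} & general & arbitrary & fixed & $\tilde\Theta(D^{3/2}\sqrt T)$, mean over $\tau$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\subsubsection{Constrained Online Optimization}
\citet{mjy12} required the constraint to hold only cumulatively. Anytime feasibility for convex problems is studied by \citet{ck22}, \citet{hca24} and \citet{ha24,ha25}, and the analysis of Polyak feasibility steps is refined by \citet{zhang26}.

The closest work for adversarial costs is that of \citet{sy25}. They allow general constraint classes, and bound the regret by the eluder dimension together with a second complexity measure that compares the cost of acting safely with the information gained. For linear constraints they control that measure by scaling actions toward a safe point. Our bound involves no second measure.

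\subsubsection{Safe Bandits and Bayesian Optimization}
\citet{sui15} introduced safe exploration with kernel constraints and bounded the time needed to find the best action reachable with a fixed margin. Our warm-up phase is a form of their exploration rule. For safe linear bandits, \citet{aat19} obtained $\Ot(T^{2/3})$ regret in general, with better bounds when the optimum has a margin. The $\sqrt T$ bounds of \citet{pgb25} and \citet{ls24} use star-convexity and monotonicity, respectively. The idea of offsetting caution with an enlarged exploration bonus appears in \citet{pgb25} and in earlier work on safe linear bandits. Sampling one set of actions to learn about another is transductive design \citep{fiez19}.

\subsubsection{Generic Regularity}
Optimization problems are known to be well behaved at almost every constraint level. For example, \citet{clarke76} deduces calmness from monotonicity of the optimal value. Calmness bounds the cost of a margin, but not the cost of certifying it, and by itself leads to the $T^{2/3}$ rate above. Our guarantees can also be read as a smoothed analysis \citep{st04} in which a single number is perturbed.

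\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $[y]_+=\max(y,0)$ and $\ell=\lceil\log_2T\rceil$. The notation $\Ot$ hides logarithmic factors. A \emph{list} is a finite sequence of actions, and $\|\Delta\|_Z^2=\sum_{z\in Z}\Delta(z)^2$ for a function $\Delta$ and a list $Z$. Sets of thresholds are measured by Lebesgue measure. Ties are broken by fixed measurable rules.

\subsection{Overview}
Section~\ref{sec:setup} states the problem. Section~\ref{sec:alg} treats adversarial costs and contains the counting lemma. Section~\ref{sec:sto} gives the optimal rate for a fixed cost with bandit feedback. The appendix contains the remaining proofs.

\section{Problem Setup}\label{sec:setup}

\paragraph{Online Optimization}
The actions form a compact metric space $\Omega$. In round $t$, the player chooses $x_t\in\Omega$ and then observes the function $f_t$. The costs are arbitrary but fixed before play begins.

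\begin{assumption}\label{as:cost}
Each $f_t:\Omega\to[0,1]$ is $1$-Lipschitz. Every $(1/T)$-separated subset of $\Omega$ has at most $N$ points, where $N\ge2$ is known.
\end{assumption}

Other Lipschitz constants are absorbed by rescaling the metric, which affects only $N$. For bounded $\Omega\subset\R^d$ we have $\log N=O(d\log T)$.

\paragraph{Unknown Constraint}
The player knows the threshold $\tau$ and an action $x_0$ with $g(x_0)\le\tau$. No margin is assumed. After playing $x_t$, the player observes $y_t=g(x_t)+\xi_t$.

\begin{assumption}\label{as:g}
The constraint $g$ belongs to a known class $\G$ of $1$-Lipschitz functions $\Omega\to[-1,1]$ that is closed in the supremum norm. The $\xi_t$ are i.i.d., centered and $1$-sub-Gaussian.
\end{assumption}

The class $\G$ is then compact. The relevant thresholds form the interval $J=[g(x_0),1]$. We set $\X_s=\emptyset$ for $s<g(x_0)$, so that $(\X_s)_{s\in\R}$ is an increasing family of compact sets.

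\paragraph{Dimension}
For a nonempty list $Z$, define
\[
\lambda_Z(x)=\max_{\Delta\in\G-\G}\frac{|\Delta(x)|}{\|\Delta\|_Z+T^{-2}},
\qquad \spn Z=\{x\in\Omega:\lambda_Z(x)\le3\},
\]
and let $\spn\emptyset=\emptyset$. The function $\lambda_Z$ is continuous, is less than $1$ on $Z$, and can only decrease when $Z$ is extended. If $|Z|\le D$, then
\begin{equation}\label{eq:extra}
|\Delta(x)|\le3\sqrt D\,\max_{z\in Z}|\Delta(z)|+3T^{-2}
\qquad\text{for all }x\in\spn Z,\ \Delta\in\G-\G .
\end{equation}
A list $(z_1,\dots,z_n)$ is \emph{fresh} if $\lambda_{(z_1,\dots,z_{i-1})}(z_i)\ge3$ for all $i\ge2$.

\begin{assumption}\label{as:D}
Every fresh list has at most $D$ entries, where $D$ is known.
\end{assumption}

\begin{remark}\label{rem:D}
One can take $D$ to be $O(\log T)$ times the eluder dimension \citep{rvr13} of $\G$ at scale $T^{-2}$. If $\G$ is linear in $m$ bounded features, then $D=O(m\log(mT))$. For the unit ball of a Gaussian kernel space on $[0,1]^d$ with $d$ fixed, $D=O(\log^{d+1}T)$. See Appendix~\ref{ap:D}.
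\end{remark}

We assume $T\ge\max(6,D)$, since otherwise always playing $x_0$ meets our upper bounds.

\section{Algorithm}\label{sec:alg}

\subsection{Description}

\paragraph{Certified Actions}
Let $\hat g_t\in\G$ minimize $\sum_{s\le t}(\hat g_t(x_s)-y_s)^2$. Set $\G_0=\G$ and
\[
\G_t=\Big\{g'\in\G_{t-1}:\sum_{s\le t}(g'(x_s)-\hat g_t(x_s))^2\le\beta\Big\}.
\]
Define the \emph{width} and the \emph{certified set} by
\[
w_t(x)=\max_{g',g''\in\G_t}\big(g'(x)-g''(x)\big),\qquad
S_t=\{x_0\}\cup\Big\{x:\max_{g'\in\G_t}g'(x)\le\tau\Big\}.
\]
If $\G_t$ ever becomes empty, the player sets $w_t=0$ and plays $x_0$ from then on. The width takes values in $[0,2]$, is $2$-Lipschitz in $x$, and is nonincreasing in $t$. The following standard facts are proved in Appendix~\ref{ap:conf}.

\begin{lemma}\label{lem:conf}
For $q\in(0,1)$, there is a choice of $1\le\beta=O(D\log(T/q))$ such that, with probability at least $1-q/2$, we have $g\in\G_t$ for all $t\le T$. Let $\Gamma=148D\beta$. For $\delta\in[6T^{-2},2]$, at most $\Gamma/\delta^2$ rounds have $w_{t-1}(x_t)\ge\delta$. Moreover, $\sum_{t\le T}w_{t-1}(x_t)\le2\sqrt{\Gamma T}$.
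\end{lemma}

\paragraph{Warm-up and Bonus}
Algorithm~\ref{alg:adv} first plays the most uncertain certified action until it reaches a coarse accuracy $\delta_0$. It then runs exponential weights on the certified set, restarting whenever the elapsed time doubles. Each action receives a bonus proportional to its width. As a result, an action can remain uncertain only if the player has built up a lead over it. This lead pays for the later rounds in which the action is good but cannot yet be certified.

\begin{algorithm}[t]
\caption{Certified Exponential Weights}\label{alg:adv}
\begin{algorithmic}[1]
\REQUIRE $p,q\in(0,1)$.
\STATE Set $\delta_0=p/(6D\ell^2)$, $b=432D/\delta_0$ and $\eta=\sqrt{8\log(N)/T}/(2b+1)$.
\STATE Let $K\ge0$ be the largest integer with $T/2^K>\Gamma/\delta_0^2$ ($K=0$ if there is none). Set $t_k=\lceil T/2^{K-k}\rceil$.
\STATE For $t=1,\dots,t_0$, play a maximizer of $w_{t-1}$ over $S_{t-1}$.
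\FOR{$k=1,\dots,K$}
\STATE Let $\mathcal N_k$ be a maximal $(1/T)$-separated subset of $S_{t_{k-1}}$.
\STATE For $t_{k-1}<t\le t_k$, draw $x_t=x\in\mathcal N_k$ with probability proportional to
$\exp\big(-\eta\sum_{t_{k-1}<s<t}(f_s(x)-b\,w_{s-1}(x))\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

\begin{theorem}\label{thm:adv}
Under Assumptions~\ref{as:cost}--\ref{as:D}, Algorithm~\ref{alg:adv} has the following properties.
\begin{enumerate}
\item For every $\tau\in J$, with probability at least $1-q$, we have $g(x_t)\le\tau$ for all $t\in[T]$.
\item For every $g$ and $f_1,\dots,f_T$, there is a deterministic set $B$ of measure at most $p$ such that, for every $\tau\in J\setminus B$, with probability at least $1-q$,
\[
\reg_T(\tau)=O\!\left(\frac{D^2\log^3T}{p}\sqrt{T\big(D^2\log(T/q)+\log N\big)}\right).
\]
\end{enumerate}
\end{theorem}

The hidden constant is universal. The set $B$ depends on the costs, so the regret bound covers adversaries that cannot tailor the costs to the exact threshold. For example, if $\tau$ is drawn independently of the instance from a density bounded by $1/\alpha$, then $\tau\in B$ with probability at most $p/\alpha$. The rate $\sqrt T$ is optimal even without a constraint. Theorem~\ref{thm:low} below shows that neither $B$ nor the factor $1/p$ can be removed.

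\subsection{Regret Analysis}

Let $(A_s)_{s\in\R}$ be an increasing family of subsets of $\Omega$, empty for $s<-1$. We call $\tau$ \emph{$\delta$-stable} for this family if there is a list $Z$ with
\[
|Z|\le D,\qquad Z\subseteq A_{\tau-\delta},\qquad A_{\tau+\delta}\subseteq\spn Z .
\]
The next lemma is our substitute for an error bound.

\begin{lemma}[Stability]\label{lem:stab}
For every such family and every $\delta>0$, all $\tau$ outside a union of at most $D$ intervals of length $3\delta$ are $\delta$-stable.
\end{lemma}
\begin{proof}
Start with an empty list $Z$ and go through the integers $i$ in increasing order. At step $i$, append points of $A_{i\delta}\setminus\spn Z$ one at a time until none is left. The list stays fresh, so at most $D$ steps append anything.

Given $\tau$, let $i=\lfloor\tau/\delta\rfloor-1$, so that $i\delta\le\tau-\delta$ and $\tau+\delta<(i+3)\delta$. If steps $i+1,i+2,i+3$ append nothing, then the list after step $i$ lies in $A_{\tau-\delta}$ and its span contains $A_{\tau+\delta}$. Each appending step therefore rules out one interval of length $3\delta$.
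\end{proof}

We now prove part 2 of Theorem~\ref{thm:adv}. If $K=0$, then $T\le2\Gamma/\delta_0^2$, so $\reg_T\le T\le\sqrt{2\Gamma T}/\delta_0$, which suffices. Assume that $K\ge1$. The definitions give $K\le\ell$ and
\begin{equation}\label{eq:par}
\delta_0\ge12/\sqrt T,\qquad t_0\le\sqrt{3\Gamma T}/\delta_0,\qquad t_{k-1}\ge t_k/2,\qquad t_k-t_{k-1}\ge t_k/3 .
\end{equation}
We work on the event that $g\in\G_t$ for all $t$. On this event,
\begin{equation}\label{eq:cert}
g(x)+w_t(x)\le\tau\quad\Longrightarrow\quad x\in S_t .
\end{equation}
Also, \eqref{eq:extra} gives
\begin{equation}\label{eq:w}
w_t(x)\le3\sqrt D\max_{Z}w_t+3T^{-2}\qquad\text{whenever }x\in\spn Z,\ |Z|\le D .
\end{equation}

\paragraph{The Exceptional Set}
Let $F_k=\frac1{t_k}\sum_{t\le t_k}f_t$ and $\delta_j=2^{-j}\delta_0$. For each $k\in[K]$, $j\in\{0,\dots,\ell\}$ and $v\in\{2^{-j},2\cdot2^{-j},\dots,1\}$, apply Lemma~\ref{lem:stab} with $\delta=\delta_j$ to the family
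\[
A_s=\X_s\cap\{F_k\le v\}.
\]
Let $B$ be the union of all the resulting intervals. Each pair $(k,j)$ contributes measure at most $2^j\cdot3D\delta_j=3D\delta_0$. So $B$ has measure at most $6\ell^2D\delta_0=p$. Fix $\tau\in J\setminus B$.

\paragraph{The Warm-up}
Since $t_0>\Gamma/\delta_0^2$, Lemma~\ref{lem:conf} gives a round $t\le t_0$ with $w_{t-1}(x_t)<\delta_0$. Then $w_{t-1}<\delta_0$ on all of $S_{t-1}$, and in particular at $x_0$. By \eqref{eq:cert}, no point of $\X_{\tau-\delta_0}$ has $w_{t-1}=\delta_0$. This set is either empty, or connected and contains $x_0$. By continuity and monotonicity of the width,
\begin{equation}\label{eq:warm}
w_{t_0}<\delta_0\quad\text{on }\X_{\tau-\delta_0}.
\end{equation}

\paragraph{One Epoch}
The loss $f_t-b\,w_{t-1}$ is determined before $x_t$ is drawn. It is $(2b+1)$-Lipschitz and takes values in an interval of length $2b+1$. We use the standard bound for exponential weights together with the Azuma--Hoeffding inequality \citep[Corollary~4.2]{cbl06}. With probability at least $1-q/2$, in every epoch $k$, the regret for these losses against every $z\in S_{t_{k-1}}$ is at most
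\[
H_0=(2b+1)\Big(\sqrt{\tfrac T2\log N}+\sqrt{\tfrac T2\log(2\ell/q)}+1\Big).
\]
The last term accounts for passing to $\mathcal N_k$. Put $H=H_0+2b\sqrt{\Gamma T}$. Lemma~\ref{lem:conf} bounds the bonuses collected by the player, and $w_{t-1}\ge w_{t_k}$ throughout the epoch. Hence
\begin{equation}\label{eq:epoch}
\sum_{t_{k-1}<t\le t_k}\big(f_t(x_t)-f_t(z)\big)\le H-\frac{b\,t_k}{3}\,w_{t_k}(z)\qquad\text{for all }z\in S_{t_{k-1}}.
\end{equation}

\paragraph{The Potential}
Let $M=24\sqrt D/\delta_0$, so that $b=18\sqrt D\,M$. Define
\[
R_k(u)=\sum_{t\le t_k}\big(f_t(x_t)-f_t(u)\big),\qquad
\Phi_k=\max_{u\in\X_\tau}\big[R_k(u)+M\,t_k\,w_{t_k}(u)\big].
\]
The maximum includes actions that are never certified. Clearly $\reg_T\le\Phi_K$.

\begin{lemma}\label{lem:pot}
We have $\Phi_0=O(H)$, and $\Phi_k\le\Phi_{k-1}+2H$ for all $k\in[K]$.
\end{lemma}
\begin{proof}
Stability with $j=0$ and $v=1$ gives a list in $\X_{\tau-\delta_0}$ whose span contains $\X_\tau$. By \eqref{eq:w} and \eqref{eq:warm}, $w_{t_0}\le6\sqrt D\,\delta_0$ on $\X_\tau$. So $\Phi_0\le145Dt_0$, which is $O(H)$ by \eqref{eq:par}.

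Now fix $k\in[K]$ and $u\in\X_\tau$, and write $w=w_{t_{k-1}}$ and $w'=w_{t_k}$. Let $v_j$ be the smallest positive multiple of $2^{-j}$ that is at least $F_k(u)$. Then $v_{j+1}\le v_j\le F_k(u)+2^{-j}$. Stability gives lists $Z_0,\dots,Z_\ell$, each of length at most $D$, with
\[
Z_j\subseteq\X_{\tau-\delta_j}\cap\{F_k\le v_j\},\qquad \X_\tau\cap\{F_k\le v_j\}\subseteq\spn Z_j .
\]
In particular $u\in\spn Z_j$, so $Z_j$ is nonempty. Also $Z_{j+1}\subseteq\spn Z_j$ for $j<\ell$.

Let $j\le\ell$ be the largest index such that $w\le\delta_j$ on $Z_j$. It exists because \eqref{eq:warm} shows that $j=0$ qualifies. By \eqref{eq:cert}, $Z_j\subseteq S_{t_{k-1}}$. For every $z\in Z_j$, the definition of $\Phi_{k-1}$ and \eqref{eq:epoch} give
\[
R_k(u)\le R_k(z)+t_k2^{-j}\le\Phi_{k-1}+H+t_k2^{-j}-\frac{Mt_k}{2}w(z)-\frac{b\,t_k}{3}w'(z).
\]
Average this inequality over a maximizer of $w$ and a maximizer of $w'$ in $Z_j$ to obtain
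\begin{equation}\label{eq:avg}
R_k(u)\le\Phi_{k-1}+H+t_k\underbrace{\Big(2^{-j}-\frac M4\max_{Z_j}w\Big)}_{\text{Term I}}-\,t_k\underbrace{\frac b6\max_{Z_j}w'}_{\text{Term II}} .
\end{equation}

Term I is at most $1/T$. This is immediate if $j=\ell$. If $j<\ell$, then some $x\in Z_{j+1}\subseteq\spn Z_j$ has $w(x)>\delta_j/2$. So \eqref{eq:w} and \eqref{eq:par} give
\[
2^{-j}=\frac{\delta_j}{\delta_0}\le\frac{6\sqrt D}{\delta_0}\max_{Z_j}w+\frac{6}{\delta_0T^2}\le\frac M4\max_{Z_j}w+\frac1T .
\]
Term II equals $3\sqrt D\,M\max_{Z_j}w'$. Since $u\in\spn Z_j$, it is at least $Mw'(u)-3MT^{-2}$ by \eqref{eq:w}. Substituting both bounds into \eqref{eq:avg},
\[
R_k(u)+Mt_kw'(u)\le\Phi_{k-1}+H+1+3M/T\le\Phi_{k-1}+2H .\qedhere
\]
\end{proof}

It follows that $\reg_T=O(\ell H)$ with probability at least $1-q$. Since $b=O(D^2\ell^2/p)$ and $\Gamma=O(D^2\log(T/q))$, this proves part 2.

\subsection{Feasibility Analysis}
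Every played action belongs to some $S_t$. On the event of Lemma~\ref{lem:conf}, each $x\in S_t\setminus\{x_0\}$ satisfies $g(x)\le\max_{g'\in\G_t}g'(x)\le\tau$, and $x_0$ is feasible by assumption. This argument does not involve $B$, so it proves part 1 for every threshold.

\section{A Fixed Cost with Bandit Feedback}\label{sec:sto}

We now replace Assumption~\ref{as:cost} by the model of safe bandits and safe Bayesian optimization. There is one unknown cost $f\in\G$. The player observes only $f(x_t)+\xi_t'$ and $g(x_t)+\xi_t$, where the pairs $(\xi_t,\xi'_t)$ are i.i.d.\ with centered $1$-sub-Gaussian entries. Let $V(s)=\min_{\X_s}f$. Throughout this section, the minimum of $f$ over an empty set is taken to be $1$. We bound
\[
\reg_T^+(\tau)=\sum_{t=1}^T[f(x_t)-V(\tau)]_+\ \ge\ \reg_T(\tau).
\]

\subsection{Description}

Assume $T\ge D^3$, since otherwise playing $x_0$ suffices. Let $\epsilon$ be the smallest integer power of two that is at least $D^{3/2}/\sqrt T$. Put $\iota=\log(8T^3/q)$ and $n(\delta)=\lceil288D\iota/\delta^2\rceil$. A \emph{$\delta$-batch} at $z$ consists of playing $z$ for $n(\delta)$ rounds and averaging the observations. Given one batch at each entry of a list, \emph{fitting} means choosing $\hat f,\hat g\in\G$ to minimize the largest deviation from the respective averages.

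Algorithm~\ref{alg:sto} has two phases. Phase I builds a feasible list whose span $E$ contains the reachable actions. Phase II replaces the list by cheaper ones, but only when the cheaper list still spans every action that might be optimal. The algorithm halts after $T$ rounds, wherever it is.

\begin{algorithm}[t]
\caption{Elimination with Spanning Lists}\label{alg:sto}
\begin{algorithmic}[1]
\FOR[Phase I: one \emph{pass} per accuracy]{$\delta=1,\frac12,\dots,\epsilon$}
\STATE Set $Z=(x_0)$.
\STATE\label{ln:grow} Take a $\delta$-batch at the last entry of $Z$, and fit $\hat g$ to the batches of this pass.
\STATE Let $h=\min\{\hat g(x):\lambda_Z(x)=3\}$, with $h=\infty$ if this set is empty.
\STATE If $h\le\tau-\delta$, append a minimizer to $Z$ and return to line~\ref{ln:grow}.
\STATE If $h>\tau+\delta$, exit the loop.
\ENDFOR
\STATE Set $E=\spn Z$, $v=1$, $\bar f=1$ and $\hat x=x_0$.
\FOR[Phase II]{$\delta=1,\frac12,\dots,\epsilon$}
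\STATE Take a new $\delta$-batch at each entry of $Z$, and fit $\hat f,\hat g$.
\STATE Let $C=\{x\in E\cap\spn Z:\hat g(x)\le\tau+\delta\}$ and $P=\{x\in C:\hat g(x)\le\tau-\delta\}$.
\STATE If $P\ne\emptyset$ and $\min_P\hat f+\delta<\bar f$, set $\bar f$ to this value and $\hat x$ to a minimizer.
\STATE Call $r\in\delta\mathbb Z$ \emph{admissible} if $\bar f+6\delta\le r\le v$ and some list $Z'\subseteq P\cap\{\hat f\le r+\delta\}$ with $|Z'|\le D$ satisfies $C\cap\{\hat f\le r-\delta\}\subseteq\spn Z'$.
\STATE If some $r$ is admissible, take the smallest one, and set $Z=Z'$ and $v=r-2\delta$.
\ENDFOR
\STATE Play $\hat x$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

\begin{theorem}\label{thm:sto}
Let Assumptions~\ref{as:g} and~\ref{as:D} hold and let $f\in\G$. For every $\tau\in J$, with probability at least $1-q$, all actions of Algorithm~\ref{alg:sto} are feasible. Moreover,
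\[
\int_J\mathbb E\big[\reg_T^+(\tau)\big]\,d\tau=O\big(D^{3/2}\sqrt T\,\log T\,\log(T/q)\big).
\]
\end{theorem}

By Markov's inequality, for every $p$, the expected regret is $\Ot(D^{3/2}\sqrt T/p)$ outside a set of measure $p$. The algorithm does not take $p$ as an input.

\begin{corollary}\label{cor:ae}
Let $f$ and $g$ lie in the unit ball of a Gaussian kernel space on $[0,1]^d$. There is an algorithm, independent of the horizon, that at every $\tau\in J$ never violates the constraint with probability at least $1-q$. At almost every $\tau\in J$, it satisfies $\mathbb E[\reg_T^+(\tau)]=O(\sqrt T\log^{O(d)}T)$ as $T\to\infty$, with a constant depending on $\tau$, $q$ and the instance.
\end{corollary}
\begin{proof}
Restart Algorithm~\ref{alg:sto} on blocks of length $2^i$, $i\ge1$, with failure probabilities $q/(2i^2)$. Let $e_i(\tau)$ be the expectation of $\reg^+$ in block $i$. By Theorem~\ref{thm:sto} and Remark~\ref{rem:D}, $\int_Je_i=O(2^{i/2}i^a)$ for some $a=O(d)$. So $\sum_ie_i(\tau)2^{-i/2}i^{-a-2}$ is integrable, and hence finite almost everywhere. Summing over the blocks that meet $[T]$ gives the claim.
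\end{proof}

The following lower bound is proved in Appendix~\ref{ap:low}.

\begin{theorem}\label{thm:low}
Let $m\ge1$ and $T\ge m^5$. There are a compact subset $\Omega$ of the unit ball of $\R^{2m+2}$, an action $x_0$, a known linear cost, and a Gaussian noise law with the following property. Let $\G$ be the linear functions of norm at most one. Suppose that an algorithm is feasible in all rounds with probability at least $9/10$, for all $g\in\G$ and $\tau\in J$. Then there are $g\in\G$ and a set of thresholds of measure at least $c\,m^{5/2}/\sqrt T$, at each of which
\[
\Pr\big(\reg_T(\tau)\ge T/(18m)\big)\ge1/12 .
\]
Here $c>0$ is a universal constant.
\end{theorem}

The integrated regret is therefore at least a constant times $m^{3/2}\sqrt T$. Since $D=\Ot(m)$, Theorem~\ref{thm:sto} is optimal in both $D$ and $T$ up to logarithms. For $m=1$, the regret is linear on a set of measure $c/\sqrt T$. The cost is known, so this also applies to the setting of Theorem~\ref{thm:adv}, where $1/p$ cannot be replaced by $p^{-a}$ with $a<1$.

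\subsection{Analysis}

We prove Theorem~\ref{thm:sto}. Draw the noise in advance, with separate variables for each phase, accuracy and list position. This leaves the law of each run unchanged and couples the runs at all thresholds. For the analysis, we let both phases finish even if they last beyond round $T$. This can only increase $\reg^+$.

There are at most $4D(\ell+1)$ noise averages. With probability at least $1-q/T$, each has magnitude at most $\delta/(12\sqrt D)$, where $\delta$ is its accuracy. This event does not depend on $\tau$. Its complement contributes $O(1)$ to the integral, so we fix a noise realization in the event. The fits are then within $\delta/(6\sqrt D)$ of the truth on $Z$. By \eqref{eq:extra},
\begin{equation}\label{eq:fit}
|\hat f-f|\le\delta\quad\text{and}\quad|\hat g-g|\le\delta\qquad\text{on }\spn Z .
\end{equation}
An action other than $x_0$ is selected only when it lies in $\spn Z$ and has $\hat g\le\tau-\delta$. This proves feasibility.

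All lists have length at most $D$, since those of Phase I are fresh. So a pass, or an iteration of Phase II, lasts at most $Q/\delta^2$ rounds, where $Q=289D^2\iota$.

\paragraph{Phase I}
A pass depends on $\tau$ only through when it stops. If the pass of accuracy $\delta$ kept appending while $h<\infty$, it would produce increasing lists $Z^1,\dots,Z^n$ with $n\le D$, and values $h^1,\dots,h^n$ with $h^n=\infty$. At threshold $s$, it stops at the first index $i(s)$ with $h^{i(s)}>s-\delta$. Consequently, $E(s):=\spn Z^{i(s)}$ is increasing in $s$.

The pass fails to exit the loop only if $|\tau-h^i|\le\delta$ for some $i$. Such thresholds have measure at most $2D\delta$. Thus the pass of accuracy $\delta<1$ is run on a set of measure at most $4D\delta$, and the integrated regret of Phase I is $O(QD/\epsilon)$.

When Phase I ends, either $h>\tau+\delta$, or $\delta=\epsilon$ and $h>\tau-\epsilon$. In both cases, \eqref{eq:fit} gives $g>\tau-2\epsilon$ on $\{\lambda_Z=3\}$. Since $\lambda_Z(x_0)<3$, connectedness yields
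\begin{equation}\label{eq:contain}
\X_{\tau-2\epsilon}\subseteq E .
\end{equation}

\paragraph{Phase II}
Fix one of the at most $\ell+1$ passes, and use its family $E(s)$ to define
\[
Y_s=E(s)\cap\{g\le s\},\qquad W(s)=\min_{Y_s}f .
\]
For each $r\in\delta\mathbb Z\cap[-1,1]$, apply Lemma~\ref{lem:stab} with accuracy $2\delta$ to the family $Y_s\cap\{f\le r\}$. Call $r$ \emph{exceptional at $\tau$} if $\tau$ lies in the resulting intervals, and let $U_\delta(\tau)$ be the number of such $r$. There are at most $3/\delta$ values of $r$, and $W$ is nonincreasing with values in $[-1,1]$. Therefore
\begin{equation}\label{eq:int}
\int_JU_\delta(\tau)\,d\tau\le18D,\qquad\int_J\big(W(\tau-2\delta)-W(\tau)\big)\,d\tau\le4\delta .
\end{equation}

\begin{lemma}\label{lem:two}
Suppose that Phase I ends with the fixed pass. Throughout Phase II,
\[
\text{(a) } Y_\tau\cap\{f\le v\}\subseteq\spn Z,\quad
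\text{(b) } W(\tau)\le f(\hat x)\le\bar f\le v,\quad
\text{(c) } \max_Zf-W(\tau)\le2(v-W(\tau)).
\]
After the iteration of accuracy $\delta$,
\[
\bar f\le W(\tau-2\delta)+2\delta,\qquad v\le W(\tau-2\delta)+(9+U_\delta(\tau))\delta .
\]
\end{lemma}
\begin{proof}
The three invariants hold initially. By \eqref{eq:fit}, $P\subseteq Y_\tau$, so updating $(\hat x,\bar f)$ preserves (b).

Suppose that an admissible $r$ is used. Any $x\in Y_\tau$ with $f(x)\le r-2\delta$ lies in the old span by (a). It therefore lies in $C\cap\{\hat f\le r-\delta\}\subseteq\spn Z'$, which preserves (a). The new $v$ satisfies $v\ge\bar f+4\delta\ge W(\tau)+4\delta$, while $f\le r+2\delta=v+4\delta$ on $Z'$. This preserves (b) and (c).

Next we bound $\bar f$, with $v$ and $Z$ taken before their update. If $W(\tau-2\delta)\ge v$, the bound follows from (b). Otherwise, a minimizer of $f$ over $Y_{\tau-2\delta}$ lies in $\spn Z$ by (a), and hence in $P$. So $\bar f\le W(\tau-2\delta)+2\delta$.

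Finally, let $r$ be the smallest multiple of $\delta$ that is at least $W(\tau-2\delta)+8\delta$ and is not exceptional at $\tau$. Then $r\le W(\tau-2\delta)+(9+U_\delta(\tau))\delta$. If $r>v$, we are done, because $v$ never increases. Otherwise $\bar f+6\delta\le r\le v\le1$, and stability gives a list $Z'$ of length at most $D$ with
\[
Z'\subseteq Y_{\tau-2\delta}\cap\{f\le r\},\qquad Y_{\tau+2\delta}\cap\{f\le r\}\subseteq\spn Z' .
\]
Recall that $E(\tau-2\delta)\subseteq E\subseteq E(\tau+2\delta)$. With (a) and \eqref{eq:fit}, this shows that $Z'\subseteq P\cap\{\hat f\le r+\delta\}$ and $C\cap\{\hat f\le r-\delta\}\subseteq Y_{\tau+2\delta}\cap\{f\le r\}$. So $r$ is admissible, and the new $v$ is at most $r$.
\end{proof}

Consider the thresholds at which Phase I ends with the fixed pass. By \eqref{eq:contain}, $W(\tau)\le V(\tau-2\epsilon)$. Each round after Phase I thus satisfies
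\[
[f(x_t)-V(\tau)]_+\le\underbrace{[f(x_t)-W(\tau)]_+}_{\text{Term I}}+\underbrace{V(\tau-2\epsilon)-V(\tau)}_{\text{Term II}} .
\]
Since $V$ is monotone, Term II contributes at most $4\epsilon T$ to the integral.

For Term I, the first iteration contributes $O(Q)$. By Lemma~\ref{lem:two} and \eqref{eq:int}, the integral of $v-W(\tau)$ after the iteration of accuracy $\delta$ is at most $40D\delta$. The next iteration lasts at most $4Q/\delta^2$ rounds, so by (c) it contributes $O(QD/\delta)$. By the bound on $\bar f$ and \eqref{eq:int}, the final rounds at $\hat x$ contribute $O(\epsilon T)$.

Summing over the accuracies, and then over the possible last passes, gives $O(\ell(QD/\epsilon+\epsilon T))$. With our choice of $\epsilon$, this is $O(\ell\iota D^{3/2}\sqrt T)$, which proves Theorem~\ref{thm:sto}.

\section{Conclusion}
At most thresholds, anytime feasibility and $\sqrt T$ regret require a constraint class of bounded dimension and nothing about the shape of the feasible set. For a fixed cost, we determined the optimal threshold-averaged regret up to logarithms. Three questions remain open: the optimal power of $D$ for adversarial costs, sharp rates when $D$ grows polynomially with $T$ (as for Mat\'ern kernels), and efficient implementations for structured non-convex constraints.

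\appendix
\section{Missing Proofs}

\subsection{Proof of Remark~\ref{rem:D}}\label{ap:D}
Let $z$ be an entry of a fresh list with a nonempty list $Z$ of predecessors. Some $\Delta\in\G-\G$ has $|\Delta(z)|\ge3(\|\Delta\|_Z+T^{-2})$. So there is a power of two $e\in[T^{-2},2)$ with $\|\Delta\|_Z\le e<|\Delta(z)|$. In the terminology of \citet{rvr13}, $z$ is $e$-independent of its predecessors. There are $O(\log T)$ values of $e$, and the number of entries with a given value is at most the eluder dimension.

Next let $\G=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$ with $\|\phi\|\le1$, and put $A_Z=I+4T^4\sum_{z\in Z}\phi(z)\phi(z)^\top$. By the Cauchy--Schwarz inequality, $\lambda_Z(x)^2\le4T^4\phi(x)^\top A_Z^{-1}\phi(x)$. Each fresh entry after the first thus multiplies $\det A_Z$ by at least $10$. For a list of length $n$ and $m$ features, $\log\det A_Z\le m\log(1+4nT^4)$. For the Gaussian kernel, the log-determinant of $I$ plus the kernel matrix of any $n'$ points is $O(\log^{d+1}n')$ \citep[Theorem~5]{sri10}, and we take $n'=4nT^4$. Solving for $n$ gives both claims.

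\subsection{Proof of Lemma~\ref{lem:conf}}\label{ap:conf}
We use Proposition~2 of \citet{rvr13} in the following form. There is a universal $C$ such that, if $\G$ has a $(1/T)$-cover of size $N_\G$ in the supremum norm and $\beta\ge C\log(TN_\G/q)$, then with probability at least $1-q/2$,
\[
\sum_{s\le t}(g(x_s)-\hat g_t(x_s))^2\le\beta\qquad\text{for all }t\le T .
\]
A maximal fresh list $Z$ spans $\Omega$. Two members of $\G$ that differ by at most $T^{-2}/\sqrt D$ on $Z$ differ by at most $6T^{-2}\le1/T$ everywhere, by \eqref{eq:extra}. Hence $\log N_\G=O(D\log T)$, which gives the first claim.

The counting bound follows the bucket argument of the same paper. Suppose that $n\ge1$ rounds have $w_{t-1}(x_t)\ge\delta$. In time order, put each such $x_t$ into the first bucket that remains a fresh list when $x_t$ is appended. Each bucket holds at most $D$ points. So some $x_t$ lies in the span of each of at least $n/D-1$ lists formed from disjoint sets of earlier rounds.

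Choose $\Delta\in\G_{t-1}-\G_{t-1}$ with $\Delta(x_t)\ge\delta$. Each of these lists has $\|\Delta\|_Z\ge\delta/3-T^{-2}\ge\delta/6$, while $\sum_{s<t}\Delta(x_s)^2\le4\beta$. Thus $n\le D(1+144\beta/\delta^2)\le\Gamma/\delta^2$. Finally,
\[
\sum_{t\le T}w_{t-1}(x_t)\le\int_0^2\min(T,\Gamma/\delta^2)\,d\delta\le2\sqrt{\Gamma T}.
\]

\subsection{Proof of Theorem~\ref{thm:low}}\label{ap:low}
We use actions and parameters of norm at most $3$, and standard Gaussian noise. At the end we divide both actions and parameters by $3$. This divides the costs, constraint values, noise and thresholds by $9$.

\paragraph{Construction}
Let $n=\lceil T/m\rceil$ and $\delta=m/(10\sqrt n)\le1/(10m)$. For $k\in[m]$, let $\tau_k=k/m$ and $c_k=\frac12-\frac k{2m}$. Write an action as $(c,h,a,s)\in\R\times\R\times\R^m\times\R^m$. Its cost is $c$, and the constraint is
\[
g=h+\langle\theta,a\rangle+\langle\zeta,s\rangle,\qquad\theta\in\{\pm\delta/\sqrt m\}^m,\quad\zeta\in\{0,e_1,\dots,e_m\}.
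\]
Let $x_0=(1,0,0,0)$. Let $\Omega$ be the union, over $k\in[m]$ and $a\in\{\pm1/\sqrt m\}^m$, of the four-segment paths
\[
x_0\to(1,\tau_k+\delta,a,0)\to(1,\tau_k+\delta,a,e_k)\to(1,\tau_k,0,e_k)\to(c_k,\tau_k,0,e_k).
\]
Take $\zeta=0$ and $\theta$ uniform, and fix $k$ and $\tau\in[\tau_k,\tau_k+\delta/4]$.

The $k$th path with $a=-\theta/\delta$ is feasible, so the benchmark cost is at most $c_k$. Actions with cost below $1$ lie on final segments, and those with index above $k$ are infeasible. Therefore, every feasible action costs at least $c_k$. Feasible actions with $s_k=0$ cost at least $c_k+1/(2m)$. Actions with $a\ne0$, which we call \emph{informative}, cost $1\ge c_k+1/2$.

\paragraph{Entering the $k$th Branch}
Let $\sigma$ be the first round in which the action has $s_k>0$. Up to and including the choice of $x_\sigma$, the run has the same law under $\zeta=0$ and $\zeta=e_k$. Under $\zeta=e_k$, every action with $s_k=1$ has $g\ge\tau_k+1>\tau$. So the probability that $\sigma\le T$ and $x_\sigma$ has $s_k=1$ is at most $1/10$.

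If instead $0<s_k<1$, then $x_\sigma$ lies on a second segment. It is feasible only if $\langle\theta,a\rangle\le-3\delta/4$. This means that $-a$ has the sign of $\theta$ in at least a fraction $7/8$ of the coordinates.

\paragraph{Information Bound}
Define an estimator of the signs of $\theta$ as follows. If $\sigma\le T$ and fewer than $n$ informative rounds precede it, output the signs of $-a$ at $x_\sigma$, with a fixed convention for zeros. Otherwise, output a fixed vector. This estimator can be computed from at most $n$ informative observations.

Flipping one coordinate of $\theta$ changes the mean of an informative observation by at most $2\delta/m$, and leaves the other means unchanged. By the chain rule, the relative entropy between the two laws of the output is at most $2n\delta^2/m^2$. By Pinsker's inequality, their total variation distance is at most $1/10$. So each sign is correct with probability at most $0.55$. By Markov's inequality, the probability that a fraction $7/8$ or more is correct is at most $0.63$.

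\paragraph{Conclusion}
With probability at least $1-0.63-0.1-0.1>1/6$, the run is feasible and either never plays $s_k>0$ or has at least $n$ informative rounds. In both cases, the regret is at least $T/(2m)$.

This holds for all $\tau$ in $m$ disjoint intervals of total length $m\delta/4$. So for some fixed $\theta$, the probability of such regret is at least $1/6$ on average over these thresholds. It is then at least $1/12$ on a fraction at least $1/11$ of them. Since $\delta\ge m^{3/2}/(10\sqrt{2T})$, rescaling completes the proof.

\end{document}
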